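# On the Limit of Convergent Interior-Point Iterates in Linear Programming: A Short Proof of a Theorem of Zhang and Tapia

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a feasible primal-dual interior-point method keeps its centering parameters and step-lengths bounded away from zero and drives the duality gap to zero. Zhang and Tapia showed that if the iterates converge and stay in a wide neighborhood of the central path, then their limit is the weighted center of the solution set. We prove this by taking the limit in a single identity satisfied by the Newton step. The proof uses no theory of the central path or of strict complementarity, and it shows that the neighborhood assumption is unnecessary. The condition on the duality gap is used in the original proof but omitted from the original statement. An example shows that it is needed.

**Keywords:** Linear programming, Primal-dual interior-point algorithms, Weighted analytic center, Iteration sequence.

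**Abbreviated Title:** On the Limit of Convergent Iterates

## 1 Introduction

Let $A\in\mathbf R^{m\times n}$ have rank $m<n$, and let $b\in\mathbf R^m$ and $c\in\mathbf R^n$. The problem of interest is

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge 0. \tag{1.1}$$

As in Zhang and Tapia [10], we describe the dual by its slack vector $y\in\mathbf R^n$ and a matrix $B$ whose rows are a basis of the null space of $A$. The primal and dual equality constraints then read

$$Ax=b,\qquad By=Bc. \tag{1.2}$$

The null spaces of $A$ and $B$ are orthogonal. Hence any two pairs satisfying (1.2), whatever the signs of their components, obey

$$(x-x')^T(y-y')=0. \tag{1.3}$$

A pair satisfying (1.2) is *strictly feasible* if $(x,y)>0$. The solution set is

$$\mathcal S=\{(x,y)\ge 0:\ Ax=b,\ By=Bc,\ x^Ty=0\}.$$

Let $I_x^+$ be the set of indices $i$ such that $x_i>0$ at some point of $\mathcal S$, and define $I_y^+$ likewise. Since $\mathcal S$ is convex, these are the indices of the positive components at any point of its relative interior, which is the definition used in [10].

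Fix weights $w_1,\dots,w_n>0$ with sum $n$. The *$w$-center* $(x^w,y^w)$ of $\mathcal S$ is the maximizer over $\mathcal S$ of

$$\psi^w(x,y)=\prod_{i\in I_x^+}x_i^{w_i}\prod_{i\in I_y^+}y_i^{w_i}. \tag{1.4}$$

The *$w$-path* consists of the strictly feasible pairs for which there is a $\mu>0$ with $x_iy_i=\mu w_i$ for all $i$. When $w=e$, the vector of ones, these are the analytic center and the central path.

The method studied in [10] takes damped Newton steps toward the $w$-path. It goes back to Kojima, Mizuno and Yoshise [5].

**Algorithm 1.** Start from a strictly feasible $(x^0,y^0)$. For $k=0,1,2,\dots$:

1. Pick $\sigma^k\in[0,1)$ and put $\mu^k=\sigma^k(x^k)^Ty^k/n$.
2. Compute $(\Delta x^k,\Delta y^k)$ from $A\Delta x^k=0$, $B\Delta y^k=0$ and
$$y_i^k\Delta x_i^k+x_i^k\Delta y_i^k=\mu^kw_i-x_i^ky_i^k,\qquad i=1,\dots,n. \tag{1.5}$$
3. Pick $\alpha^k\in(0,1]$ such that $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha^k(\Delta x^k,\Delta y^k)$ is positive.

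Step 3 covers the rule $\alpha^k=\min(1,\tau^k\hat\alpha^k)$ of [10], where $\tau^k\in(0,1)$ and $\hat\alpha^k$ is the step to the boundary. For every real $t$, the pair $(x^k+t\Delta x^k,\,y^k+t\Delta y^k)$ satisfies (1.2). Summing (1.5) and using $(\Delta x^k)^T\Delta y^k=0$ gives

$$(x^k+t\Delta x^k)^T(y^k+t\Delta y^k)=(1-t)(x^k)^Ty^k+t\,n\mu^k. \tag{1.6}$$

Theorem 2.1 of [10] identifies the limit of the iterates as the $w$-center under three hypotheses:

- **A1** There are $\sigma,\alpha\in(0,1)$ with $\sigma^k\ge\sigma$ and $\alpha^k\ge\alpha$ for all $k$.
- **A2** There is $\gamma\in(0,1)$ with $x_i^ky_i^k\ge\gamma\,(x^k)^Ty^k/n$ for all $i$ and $k$.
- **A3** The iterates converge to a pair $(x^*,y^*)$.

Its proof opens by inferring from A1 the property

- **A0** $(x^k)^Ty^k\to0$.

The inference is valid when $\sigma^k$ stays away from 1, but it fails when $\sigma^k\to1$ quickly, and then the conclusion fails too (Section 3). We therefore list A0 explicitly. No valid case of the theorem is lost, because its conclusion implies A0.

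The proof in [10] compares the iterates with points on the $w$-path. It inverts the Newton matrix at the midpoint of the two, bounds the resulting scaled projections, and uses a recurrence for a proximity measure to show that a subsequence approaches the path. It also relies on two outside theorems: convergence of the path to the $w$-center, due to McLinden [6] (see also Megiddo [7]), and strict complementarity of the limit, due to Güler and Ye [4].

Related work addresses convergence itself, which is assumed here. Tapia, Zhang and Ye [9] treat the case in which $\sigma^k\to0$ quickly. Gonzaga and Tapia [3] analyze the Mizuno–Todd–Ye algorithm. Bonnans and Gonzaga [1] prove convergence, in many cases to the analytic center, for a broad class of path-following methods for monotone linear complementarity problems.

The closest model for our argument is the textbook proof that the central path ends at the analytic center. See Roos, Terlaky and Vial [8, Theorem I.30] for the result and [2, Theorem 4] for a recent exposition. That proof applies (1.3) to a solution and a point on the path, and then uses the arithmetic-geometric mean inequality. We also borrow the termwise bound from (1.3) that underlies [4], and the observation from [10] that A1 and A3 make the Newton steps vanish.

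What we add is to apply (1.3) to a solution and the *full Newton point* $(x^k+\Delta x^k,\,y^k+\Delta y^k)$, which need not be nonnegative. This yields the textbook identity directly at the iterates, with an error controlled by the step. The path never enters, none of the estimates or outside theorems in [10] is required, and A2 drops out.

## 2 Main Result

To treat primal and dual variables together, write

$$z=(x,y),\qquad s=(y,x),\qquad w_{n+i}=w_i\quad(i=1,\dots,n),$$

and use the same convention for iterates and steps. Then (1.5) becomes

$$s_j^k+\Delta s_j^k=\frac{\mu^kw_j-s_j^k\Delta z_j^k}{z_j^k},\qquad j=1,\dots,2n. \tag{2.1}$$

If $\bar z=(\bar x,\bar y)\in\mathcal S$, then $\bar x^T\bar y=0$, so (1.3) becomes

$$\bar z^Ts=x^Ty\qquad\text{for all }(x,y)\text{ satisfying (1.2).} \tag{2.2}$$

**Lemma 2.1** *Let the iterates of Algorithm 1 satisfy A1 and A3, with limit $z^*$, and let $\bar z\in\mathcal S$. Then $z_j^*>0$ whenever $\bar z_j>0$, and*

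$$\sum_{j:\,\bar z_j>0}w_j\frac{\bar z_j}{z_j^*}=n. \tag{2.3}$$

**Proof:** By (2.2) and (1.6) with $t=1$, we have $\bar z^T(s^k+\Delta s^k)=n\mu^k$. Substituting (2.1) and dividing by $\mu^k>0$ gives

$$\sum_{j:\,\bar z_j>0}\frac{w_j\bar z_j-\varepsilon_j^k}{z_j^k}=n,\qquad\text{where}\quad \varepsilon_j^k=\frac{\bar z_js_j^k}{\mu^k}\,\Delta z_j^k. \tag{2.4}$$

By (2.2) again, $0\le\bar z_js_j^k\le\bar z^Ts^k=(x^k)^Ty^k=n\mu^k/\sigma^k$. Hence A1 and A3 give

$$|\varepsilon_j^k|\le\frac{n}{\sigma\alpha}\,|z_j^{k+1}-z_j^k|\to0.$$

Each numerator in (2.4) thus tends to $w_j\bar z_j>0$. For large $k$ all terms of the sum are therefore positive, so each is at most $n$. It follows that $z_j^*\ge w_j\bar z_j/n>0$ for every $j$ in the sum. Letting $k\to\infty$ in (2.4) gives (2.3). $\square$

The theorem now follows from the inequality $\ln t\le t-1$.

**Theorem 2.1** *Let $\{(x^k,y^k)\}$ be produced by Algorithm 1. Suppose that the duality gap tends to zero (A0), that $\sigma^k$ and $\alpha^k$ are bounded away from zero (A1), and that the iterates converge to $(x^*,y^*)$ (A3). Then $(x^*,y^*)$ is the unique maximizer of $\psi^w$ over $\mathcal S$; that is, $(x^*,y^*)=(x^w,y^w)$.*

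**Proof:** By A0, $z^*\in\mathcal S$. Let $J=\{j:z_j^*>0\}$. By Lemma 2.1 every solution vanishes outside $J$, so $\psi^w(z)=\prod_{j\in J}z_j^{w_j}$ and $\psi^w(z^*)>0$. Taking $\bar z=z^*$ in (2.3) gives $\sum_{j\in J}w_j=n$. Hence, for any $\bar z\in\mathcal S$ with $\psi^w(\bar z)>0$,

$$\ln\frac{\psi^w(\bar z)}{\psi^w(z^*)}=\sum_{j\in J}w_j\ln\frac{\bar z_j}{z_j^*}\le\sum_{j\in J}w_j\Big(\frac{\bar z_j}{z_j^*}-1\Big)=n-n=0.$$

Equality requires $\bar z_j=z_j^*$ for all $j\in J$, which means $\bar z=z^*$. $\square$

## 3 Concluding Remarks

Strict complementarity of the limit is an input to the proof in [10], but here it is a consequence. The set $J$ contains at most one index of each pair $\{i,n+i\}$, and $\sum_{j\in J}w_j=n$ forces it to contain exactly one.

The role of A0 can be described completely. By (1.6),

$$(x^{k+1})^Ty^{k+1}=\big(1-\alpha^k(1-\sigma^k)\big)(x^k)^Ty^k.$$

Under A1 these factors lie in $[\sigma,1)$, and A0 holds if and only if $\sum_k(1-\sigma^k)=\infty$. In particular it holds when $\sup_k\sigma^k<1$. If A1 and A3 hold and A0 fails, then $\sigma^k\to1$, so $\mu^k\to\mu^*=(x^*)^Ty^*/n>0$. Since $\Delta z^k\to0$, equation (1.5) gives $x_i^*y_i^*=\mu^*w_i$ for all $i$. The limit is then a point of the $w$-path and is not a solution.

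This can happen under A1, A2 and A3 together. Take $A=(1\ \ 1)$, $B=(1\ \ {-1})$, $b=2$, $c=0$ and $w=e$. Start from $(e,2e)$ and choose $\sigma^k=1-(k+2)^{-2}$ and $\alpha^k=1$. Substitution in (1.5) shows that

$$x^k=e,\qquad y^k=\frac{k+2}{k+1}\,e.$$

Here $\hat\alpha^k=(k+2)^2$, so the steps obey the rule of [10] with $\tau^k=1/2$. The iterates lie on the central path and converge to $(e,e)$, whereas the center of $\mathcal S$ is $(e,0)$.

Finally, A3 in Theorem 2.1 can be replaced by the condition $z^{k+1}-z^k\to0$. As in [10], the iterates are bounded, because (1.3) gives

$$(y^0)^Tx^k+(x^0)^Ty^k=(x^0)^Ty^0+(x^k)^Ty^k\le2(x^0)^Ty^0.$$

Both proofs in Section 2 remain valid when $k$ runs through the indices of any convergent subsequence. Every accumulation point is therefore the $w$-center, and the whole sequence converges to it. We do not settle the question, raised in [10], of whether convergence follows from the other hypotheses alone.
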